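# Proximal Splitting Algorithms Shadow Each Other: Strong Convergence and Rates Belong to the Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many proximal splitting algorithms are available to minimize a convex function of the form $f+g\circ L+h$. We ask whether, on a given problem, one of them can be qualitatively better than another. For the Chambolle–Pock, Douglas–Rachford, Condat–Vũ, Loris–Verhoeven, PD3O, Davis–Yin and PDFP algorithms, and for the unsplit proximal point algorithm, the answer is no. After a change of clock and a rescaling of the primal and dual variables, an orbit of any of them is shadowed by an orbit of any other, uniformly in time and with fixed stepsizes. Consequently, if one algorithm converges strongly from every initial point, they all do, whatever the admissible stepsizes, relaxation parameters and order of the updates. They also have the same polynomial rates, and the same linear rates up to a factor in the iteration count that depends neither on the nonsmooth functions nor on the dimension. A counterexample marks the limits of this invariance: strong convergence can depend on a diagonal preconditioner and, for general monotone operators, on the stepsize of the Douglas–Rachford algorithm.

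## 1 Introduction

Convex problems in imaging, statistics and control often take the form
$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x)+g(Lx)+h(x),\tag{1.1}$$
where $h$ is smooth, $L$ is linear, and $f$ and $g$ are accessed through their proximity operators. The survey of Condat, Kitahara, Contreras and Hirabayashi [9] presents a range of primal-dual algorithms for (1.1). Several come in two forms, depending on which variable is updated first, and most can be overrelaxed or parallelized. All converge weakly. These guarantees concern one algorithm at a time and do not relate the behaviors of two algorithms on the *same* problem. Could the Condat–Vũ algorithm converge strongly where PD3O does not? Could exchanging the two functions in the Douglas–Rachford algorithm, changing its stepsize, or overrelaxing it, alter the exponent of its rate?

Three lines of work bear on this question. First, some algorithms are exact reformulations of others [15]. The two orders of the Douglas–Rachford algorithm can be related exactly when one operator is affine [3, 18], but in general they generate different iterates. Second, the theory of asymptotic equivalence [16, 14, 12, 10] compares discretizations of *one* monotone operator with each other and with its flow, typically under summability conditions on the stepsizes. Two splitting algorithms, however, iterate different operators, in different metrics, with steps that do not vanish. Third, linear convergence can be characterized by error bounds [13], and so be transferred between algorithms. This route turns a rate $e^{-\lambda i}$ into $e^{-c\lambda^2 i}$, and it gives nothing when no error bound holds.

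We compare the orbits directly and prove the following.

- Two algorithms with the same ratio of primal to dual stepsize follow the same curve, at an explicit relative speed. Their squared distance is bounded by a constant times the sum of the *squared* residuals of one of them. If the ratios differ, a similar estimate holds after a rescaling (Theorem 4.1).
- Strong convergence from every initial point is a property of the problem, not of the algorithm or its parameters (Theorem 5.1).
- The same is true of the order of the convergence rate, with no loss of a square (Corollary 5.3). This is informative in finite dimension as well.
- Invariance fails for general preconditioners and for general monotone operators (Theorem 6.1 and Corollary 6.2).

The paper is organized as follows. Section 2 presents the algorithms, and Section 3 extracts their common structure. The shadowing theorem is proved in Section 4 and applied in Section 5. Section 6 contains the counterexample.

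## 2 The Problem and the Algorithms

### 2.1 The primal-dual problem

Let $\mathcal X$ and $\mathcal U$ be real Hilbert spaces, let $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal U)$, and let $L:\mathcal X\to\mathcal U$ be bounded and linear. Let $h$ be convex with $\beta$-Lipschitz continuous gradient, for some $\beta>0$. For $z=(x,u)\in\mathcal X\times\mathcal U$, set
$$Mz=\big(\partial f(x)+\nabla h(x)+L^*u,\ \partial g^*(u)-Lx\big).$$
We suppose that the set $S$ of zeros of $M$ is nonempty, and we write $\operatorname{dist}(z)$ for the distance from $z$ to $S$. As a set of saddle points, $S$ is the product of two closed convex sets.

By cocoercivity, $\nabla h$ takes a single value $e_0$ on the primal solutions. We move the term $\langle e_0,\cdot\rangle$ from $h$ to $f$, so that **$\nabla h$ vanishes at the solutions**. This leaves the iterations below unchanged, except that the variable $x$ of PD3O is translated by $\tau e_0$. We then define the **residual**
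$$r(z)=\|x-\operatorname{prox}_f(x-L^*u)\|+\|u-\operatorname{prox}_{g^*}(u+Lx)\|+\|\nabla h(x)\|,$$
which is Lipschitz continuous and vanishes on $S$. Given stepsizes $\tau,\sigma>0$, we set
$$Dz=(x/\tau,\ u/\sigma),\qquad Jz=(L^*u,\ Lx).$$

### 2.2 The algorithms

Every algorithm is written as
$$z^{(i+1)}=z^{(i)}+\rho^{(i)}\big(Tz^{(i)}-z^{(i)}\big),\qquad i=0,1,\ldots,\tag{2.1}$$
where $T:(x,u)\mapsto(x^+,u^+)$ is one of the following maps. We refer to [9] for their history.

**Condat–Vũ iteration, forms I and II:**
$$\left\lfloor\begin{array}{l}x^+=\operatorname{prox}_{\tau f}\big(x-\tau\nabla h(x)-\tau L^*u\big)\\ u^+=\operatorname{prox}_{\sigma g^*}\big(u+\sigma L(2x^+-x)\big),\end{array}\right.\qquad
\left\lfloor\begin{array}{l}u^+=\operatorname{prox}_{\sigma g^*}(u+\sigma Lx)\\ x^+=\operatorname{prox}_{\tau f}\big(x-\tau\nabla h(x)-\tau L^*(2u^+-u)\big).\end{array}\right.$$

**PD3O iteration** (in the variables of [9, Section 9.6]):
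$$\left\lfloor\begin{array}{l}v=\operatorname{prox}_{\tau f}(x-\tau L^*u)\\ x^+=v-\tau\nabla h(v)\\ u^+=\operatorname{prox}_{\sigma g^*}\big(u+\sigma L(v+x^+-x)\big).\end{array}\right.$$

**PDFP iteration** (the Loris–Verhoeven iteration if $f$ is linear):
$$\left\lfloor\begin{array}{l}v=\operatorname{prox}_{\tau f}\big(x-\tau\nabla h(x)-\tau L^*u\big)\\ u^+=\operatorname{prox}_{\sigma g^*}(u+\sigma Lv)\\ x^+=\operatorname{prox}_{\tau f}\big(x-\tau\nabla h(x)-\tau L^*u^+\big).\end{array}\right.$$

**Parallel Douglas–Rachford iteration**, for $h=0$ and $L=\mathrm{Id}$, with positive weights $\omega_1+\omega_2=1$ and $\sigma=\omega_1\omega_2/\tau$:
$$\left\lfloor\begin{array}{l}v=\operatorname{prox}_{(\tau/\omega_1)f}(x-\tau u/\omega_1),\qquad y=\operatorname{prox}_{(\tau/\omega_2)g}(x+\tau u/\omega_2)\\ x^+=\omega_1v+\omega_2y,\qquad u^+=u+\sigma(v-y).\end{array}\right.$$
This is the algorithm of [9, Section 9.1] with $(g_1,g_2)=(f,g)$, $s_1=x+\tau u/\omega_1$ and $s_2=x-\tau u/\omega_2$.

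**Proximal point iteration**, with no splitting at all: $T=(D+M)^{-1}D$.

An **admissible algorithm** is one of these maps together with a compact interval $I$, subject to the following conditions. When $h$ is quadratic, $Q$ denotes its Hessian, possibly zero.

| Case | Iteration | Stepsizes | $I$ is contained in |
|---|---|---|---|
| (a) | Condat–Vũ | $\sigma\tau\lVert L\rVert^2<1$ | $\big(0,\,2-\frac\beta2(\frac1\tau-\sigma\lVert L\rVert^2)^{-1}\big)$ |
| (b) | Condat–Vũ, $h$ quadratic | $\tau\lVert Q+\sigma L^*L\rVert\le1$ | $(0,2)$ |
| (c) | PD3O | $\sigma\tau\lVert L\rVert^2\le1$ | $(0,\,2-\tau\beta/2)$ |
| (d) | PDFP | $\tau\beta<2$, $\sigma\tau\lVert L\rVert^2<1$ | $\{1\}$ |
| (e) | Loris–Verhoeven, $h$ quadratic | $\tau\lVert Q\rVert\le1$, $\sigma\tau\lVert L\rVert^2\le1$ | $(0,2)$ |
| (f) | Parallel Douglas–Rachford | any $\tau$ | $(0,2)$ |
| (g) | Proximal point | any $\tau,\sigma$ | $(0,2)$ |

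Case (b) with $h=0$ is the Chambolle–Pock algorithm. If moreover $L=\mathrm{Id}$ and $\sigma=1/\tau$, it is the Douglas–Rachford algorithm, in either order. Case (c) contains the Davis–Yin, Loris–Verhoeven and forward-backward algorithms.

An **orbit** is any sequence satisfying (2.1) with all $\rho^{(i)}\in I$, so the relaxation parameters may be chosen adaptively.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they depend only on $\beta$, $\|L\|$, and the stepsizes, weights and intervals $I$ of the algorithms involved.

## 3 A Common Structure

Let $z^\star=(x^\star,u^\star)\in S$. To **center** the problem at $z^\star$ is to replace $f$, $g$ and $h$ by
$$f(x^\star+\cdot)-f(x^\star)+\langle L^*u^\star,\cdot\rangle,\qquad g(Lx^\star+\cdot)-g(Lx^\star)-\langle u^\star,\cdot\rangle,\qquad h(x^\star+\cdot)-h(x^\star).$$
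This translates every orbit by $-z^\star$ and preserves the residuals. In Sections 3 and 4 the problem is centered. Thus $z^\star=0$, and $f$, $g$, $h$ and their conjugates are nonnegative and vanish at $0$.

We will use the following property of smooth convex functions [2, Theorem 18.15]. If $d=\nabla h(x)$ and $d'=\nabla h(x')$, then
$$\langle x,d'\rangle\le\Big[h(x)-\tfrac1{2\beta}\|d\|^2\Big]+\Big[h^*(d')-\tfrac1{2\beta}\|d'\|^2\Big]+\tfrac1\beta\langle d,d'\rangle.\tag{3.1}$$
Taking $x'=0$, or $x=0$, shows that both brackets are nonnegative.

To each admissible algorithm we attach a self-adjoint operator $P=D-\theta J-B$, and to each $z$ two points $x_f$ and $x_h$, as follows. The sign $\pm$ is $+$ for form I.

| Case | $\theta$ | $B$ | $x_f$ | $x_h$ |
|---|---|---|---|---|
| (a) | $\pm1$ | $0$ | $x^+$ | $x$ |
| (b) | $\pm1$ | $\operatorname{diag}(Q,0)$ | $x^+$ | $x^+$ |
| (c) | $1$ | $0$ | $v$ | $v$ |
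| (d), (f) | $0$ | $0$ | $v$ | $x$ |
| (e) | $0$ | $\operatorname{diag}(Q,\tau LL^*)$ | $x^+$ | $x^+$ |
| (g) | $0$ | $0$ | $x^+$ | $x^+$ |

The stepsize conditions make $P$ positive, but possibly singular in cases (b), (c) and (e). We write $\|z\|_P^2=\langle z,Pz\rangle$.

We set $u_g=u^+$, except in case (f), where
$$u_g=u+\tfrac{\omega_2}{\tau}(x-y)=\operatorname{prox}_{(\omega_2/\tau)g^*}\big(u+\tfrac{\omega_2}{\tau}x\big).$$
With $\zeta=(x_f,u_g)$, $d=\nabla h(x_h)$ and $\Delta=(\Delta_x,\Delta_u)=Tz-z$, we define $m$, $p$ and $y$ by
$$m=-P\Delta=\big(p+d+L^*u_g,\ y-Lx_f\big).\tag{3.2}$$
In case (f), this $y$ is the one computed by the algorithm. The optimality conditions of the proximal steps give $y\in\partial g^*(u_g)$ in all cases. They also give $p\in\partial f(x_f)$, except in case (d), where $p\in\partial f(x^+)$. Finally, we define the **gap**
$$\delta=f(x_f)+f^*(p)+g(y)+g^*(u_g)+\Big(\langle x_h,d\rangle-\tfrac1\beta\|d\|^2\Big),\tag{3.3}$$
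which is a sum of five nonnegative terms.

The last inequality of the next lemma is the usual descent inequality of these algorithms [9, 8]. We keep the gap in it, whereas convergence proofs can discard it.

**Lemma 3.1** (structure of one step). *For all $z$, $z'$ and $\rho\in I$, with $r=r(z)$,*
$$\|Bz\|+\|\Delta\|+\|\zeta-z\|+\|x_h-x\|+\|d\|\le Cr,\qquad r\le C(\|\Delta\|+\|d\|),\tag{3.4}$$
$$\|Tz-Tz'\|\le C\|z-z'\|_P,\tag{3.5}$$
$$f(x_f)+f^*(p)\le\langle x_f,p\rangle+Cr^2,\qquad g(y)+g^*(u_g)=\langle y,u_g\rangle,\tag{3.6}$$
$$\delta+\langle z,P\Delta\rangle+\tfrac\rho2\|\Delta\|_P^2\le-c\big(\|\Delta\|_P^2+\|d\|^2\big).\tag{3.7}$$

*Proof.* If $x'=\operatorname{prox}_{\gamma'f}(x-\gamma'q)$, then $x'=\operatorname{prox}_{\gamma f}\big(x'+\frac\gamma{\gamma'}(x-x')-\gamma q\big)$. By nonexpansiveness,
$$\|x-\operatorname{prox}_{\gamma f}(x-\gamma q)\|\le\big(1+|1-\gamma/\gamma'|\big)\|x-x'\|.$$
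So, using other stepsizes in the definition of $r$ changes it by at most a constant factor.

In cases (a)–(f), each proximity operator is applied to a point $x-\gamma L^*u$ or $u+\gamma Lx$, up to a perturbation controlled by $\|\nabla h(x)\|$ and by the increments already computed. This gives the first inequality in (3.4). For the term $Bz$, note that $Qx=\nabla h(x)$, and that $f=0$ after centering in case (e), so that $\|L^*u\|\le r$.

In case (g), let $z'=(\operatorname{prox}_f(x-L^*u),\operatorname{prox}_{g^*}(u+Lx))$. There is $m'\in Mz'$ with $\|m'\|\le Cr$, and $z'=T(z'+D^{-1}m')$. Hence $\|Tz-z'\|\le Cr$, and the first inequality follows again.

In all cases, the outputs of the proximity operators differ from $x$ or $u$ by $O(\|\Delta\|+\|d\|)$, and the perturbations of their arguments are of the same order. For PDFP, this uses $\|v-x^+\|\le\tau\|L\|\|\Delta_u\|$. This gives the second inequality in (3.4).

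Inequality (3.5) is clear when $P$ is strongly positive. In cases (b), (c) and (e), the formulas express $Tz$ as a Lipschitz continuous function of $Pz$, and $\|Pz\|\le\|P\|^{1/2}\|z\|_P$. For instance, in case (c), $v=\operatorname{prox}_{\tau f}(\tau(Pz)_x)$ and $u^+=\operatorname{prox}_{\sigma g^*}(\sigma(Pz)_u+\sigma L(v+x^+))$.

Let $\varepsilon=f(x_f)+f^*(p)-\langle x_f,p\rangle$, which is zero except in case (d). In that case, set $e=v-x^+$. We have $p-e/\tau+L^*\Delta_u\in\partial f(v)$, so that
$$\varepsilon=f(v)-f(x^+)-\langle p,e\rangle\le\langle Le,\Delta_u\rangle-\|e\|^2/\tau .$$
This proves (3.6).

By (3.2), $\langle x_f,p+d\rangle+\langle y,u_g\rangle=-\langle\zeta,P\Delta\rangle$. So, the left-hand side of (3.7) equals $-G$, where
$$G=\langle\zeta-z,P\Delta\rangle-\tfrac\rho2\|\Delta\|_P^2+\langle x_f-x_h,d\rangle+\tfrac1\beta\|d\|^2-\varepsilon .$$
Let $G_0=(1-\frac\rho2)\|\Delta\|_P^2+\frac1\beta\|d\|^2$.

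- In cases (b), (e) and (g), $G=G_0$. This also holds in case (f), where $\langle\zeta-z,D\Delta\rangle=(\omega_1\|v-x\|^2+\omega_2\|y-x\|^2)/\tau=\|\Delta\|_D^2$.
- In case (a), $G=G_0+\langle\Delta_x,d\rangle$, and $(\frac1\tau-\sigma\|L\|^2)\|\Delta_x\|^2\le\|\Delta\|_P^2$.
- In case (c), $G=G_0+\langle(\tau d,0),P\Delta\rangle\ge G_0-\sqrt\tau\,\|d\|\|\Delta\|_P$.
- In case (d),
$$G\ge\Big[\tfrac1{2\tau}\|\Delta_x+e\|^2+\langle\Delta_x+e,d\rangle+\tfrac1\beta\|d\|^2\Big]+\Big[\tfrac1{2\tau}\|e\|^2-\langle Le,\Delta_u\rangle+\tfrac1{2\sigma}\|\Delta_u\|^2\Big].$$

In each case, admissibility makes the quadratic form positive definite, uniformly in $\rho\in I$. ∎

Adding a small term to $\frac12\|z\|_P^2$ removes the difficulty caused by a singular $P$.

**Lemma 3.2** (Lyapunov function). *There is a constant $\kappa>0$ such that $V(z)=\frac12\|z\|_P^2+\kappa\|Tz-z\|^2$ satisfies, for all $z$ and $\rho\in I$,*
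$$V(z+\rho\Delta)\le V(z)-\rho\delta-c\,r(z)^2,\tag{3.8}$$
$$c\|z\|^2\le V(z)\le C\|z\|^2,\qquad\big|V(z)-\tfrac12\|z\|_D^2\big|\le C\|z\|\,r(z).\tag{3.9}$$

*Proof.* Let $z'=z+\rho\Delta$. Then $Tz'-z'=(1-\rho)\Delta+Tz'-Tz$. Since $\max_{\rho\in I}|1-\rho|<1$, (3.5) gives
$$\|Tz'-z'\|^2\le(1-c)\|\Delta\|^2+C\|\Delta\|_P^2.$$
With (3.7) and (3.4), this yields (3.8) for $\kappa$ small enough.

Since $T0=0$, we have $\|z\|\le\|Tz\|+\|\Delta\|\le C\|z\|_P+\|\Delta\|$, and also $r(z)\le C\|z\|$. This gives the first part of (3.9). For the second part,
$$V(z)-\tfrac12\|z\|_D^2=-\theta\langle Lx,u\rangle+O(\|z\|r)=-\theta\langle y,u_g\rangle+O(\|z\|r),$$
and $0\le\langle y,u_g\rangle\le\delta\le-\langle z,P\Delta\rangle\le C\|z\|r$. ∎

Let $r^{(i)}$ and $\delta^{(i)}$ be the residuals and gaps along an orbit. Since the center is an arbitrary point of $S$, Lemma 3.2 implies
$$\sum_{i\ge0}\big((r^{(i)})^2+\delta^{(i)}\big)\le C\|z^{(0)}\|^2,\qquad\operatorname{dist}(z^{(i)})\le C\operatorname{dist}(z^{(j)})\quad\text{for }i\ge j.\tag{3.10}$$

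Next, an approximate solution with a small gap remains an approximate solution when its primal and dual parts are shrunk by *different* factors.

**Lemma 3.3** (rescaling). *For all $z=(x,u)$ and $a,b\in(0,1]$, we have $r(ax,bu)^2\le C\big(r(z)^2+\delta\big)$.*

*Proof.* We use Carlier's inequality [7],
$$\|x-\operatorname{prox}_f(x+q)\|^2\le f(x)+f^*(q)-\langle x,q\rangle,$$
which follows from the subgradient inequality at $\operatorname{prox}_f(x+q)$. At the pair $(ax_f,bp)$, its right-hand side is at most $\delta+Cr(z)^2$, by convexity and (3.6). Moreover, $x_f=x+O(r)$ and $p=-L^*u+O(r)$. This bounds the first term of $r(ax,bu)$. The second term is treated in the same way, with $g^*$, the pair $(bu_g,ay)$, and $y=Lx+O(r)$. Finally,
$$\|\nabla h(ax_h)\|^2\le2\beta h(ax_h)\le2\beta\langle x_h,d\rangle\le C(\delta+r^2).\qquad∎$$

## 4 The Shadowing Theorem

Let $\mathcal A$ and $\tilde{\mathcal A}$ be two admissible algorithms for the same problem. A tilde marks the objects attached to the second one. We set $\nu=\sqrt{\sigma\tau}$ and give an orbit the **clock**
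$$t_i=\nu\big(\rho^{(0)}+\cdots+\rho^{(i-1)}\big).$$
We define $a,b\in(0,1]$ and the rescaling $\Lambda$ by
$$\max(a,b)=1,\qquad\frac{a^2}{b^2}=\frac{\tau/\sigma}{\tilde\tau/\tilde\sigma},\qquad\Lambda(x,u)=(ax,bu).$$

According to (3.2), an orbit solves $\nu P\dot z=-m$ in its clock. The metrics $\nu P$ and $\tilde\nu\tilde P$ differ in three ways:

- The terms $B$ act as errors of the order of the residual.
- The diagonal terms $D$ are matched by $\Lambda$.
- The terms $\theta J$ are not small, but they can be matched by reading the variables attached to $f$ and $h$ at one time and those attached to $g$ at another, as in a leapfrog scheme.

We then compare the two curves through the Fenchel–Young inequality, in the spirit of the Brezis–Ekeland principle [4].

**Theorem 4.1** (shadowing). *Let $(\tilde z^{(j)})$ be an orbit of $\tilde{\mathcal A}$, and let $(z^{(i)})$ be any orbit of $\mathcal A$ with $z^{(0)}=\Lambda\tilde z^{(0)}$. Whenever $\tilde t_j\le t_i<\tilde t_{j+1}$,*
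$$\|z^{(i)}-\Lambda\tilde z^{(j)}\|^2\le C\sum_{k\le j+C}\big((\tilde r^{(k)})^2+\tilde\delta^{(k)}\big).\tag{4.1}$$
*If $\tau/\sigma=\tilde\tau/\tilde\sigma$, then $\Lambda=\mathrm{Id}$ and*
$$\|z^{(i)}-\tilde z^{(j)}\|^2\le C\sum_{k\le j}(\tilde r^{(k)})^2.\tag{4.2}$$

*Proof.* **Step 1: interpolation.** Let $z(t)$ be the piecewise affine curve with $z(t_i)=z^{(i)}$. On $[t_i,t_{i+1})$, let $\zeta,x_h,p,y,d,m,r,\delta$ keep the values they have at $z^{(i)}$. Then
$$\nu P\dot z=-m,\qquad\dot z=O(r),\qquad\zeta=z+O(r).$$
We do the same for $\tilde{\mathcal A}$, with its own clock, and we set $w(t)=\Lambda\tilde z(t)$.

Let $\chi=0$ if $\Lambda=\mathrm{Id}$ and $\chi=1$ otherwise, and let $\eta(t)=\big(\tilde r(t)^2+\chi\tilde\delta(t)\big)^{1/2}$. By Lemma 3.3, or trivially if $\chi=0$,
$$r(w(t))\le C\eta(t).\tag{4.3}$$

**Step 2: staggering.** Let $\ell=\tilde\theta\tilde\nu-\theta\nu$, $\ell_1=\max(\ell,0)$ and $\ell_2=\max(-\ell,0)$. Define
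$$(x_f^\sharp,x_h^\sharp,p^\sharp,d^\sharp)(t)=(\tilde x_f,\tilde x_h,\tilde p,\tilde d)(t+\ell_1),\qquad(y^\sharp,u_g^\sharp)(t)=(\tilde y,\tilde u_g)(t+\ell_2),$$
$$\zeta^\sharp=(ax_f^\sharp,\ bu_g^\sharp),\qquad m^\sharp=\big(b(p^\sharp+d^\sharp+L^*u_g^\sharp),\ a(y^\sharp-Lx_f^\sharp)\big).$$
Let $\delta^\sharp$ be the expression (3.3) evaluated at the six shifted variables. Then
$$0\le\delta^\sharp(t)\le\tilde\delta(t+\ell_1)+\tilde\delta(t+\ell_2).\tag{4.4}$$

The interval $[t,t+|\ell|]$ meets at most $C$ iterations of $\tilde{\mathcal A}$, and $\tilde r^{(k+1)}\le C\tilde r^{(k)}$ by (3.4) and the Lipschitz continuity of the residual. On this interval, $\tilde z$ and $\tilde\zeta$ therefore stay within $O(\eta(t))$ of $\tilde z(t)$, and $\tilde m=O(\eta(t))$. Hence
$$\zeta^\sharp-w,\quad m^\sharp,\quad d^\sharp,\quad x_f^\sharp-x_h^\sharp,\quad\dot w\qquad\text{are all }O(\eta).\tag{4.5}$$

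Now set
$$Y(t)=\tilde\nu\Big(b\,(\tilde P\tilde z)_x(t+\ell_1),\ a\,(\tilde P\tilde z)_u(t+\ell_2)\Big)+J\Lambda\int_{t+\ell_2}^{t+\ell_1}\tilde\zeta(s)\,ds .$$
Differentiating, with $\tilde\nu\tilde P\dot{\tilde z}=-\tilde m$, gives exactly $\dot Y=-m^\sharp$. Moreover, $\Lambda'=\operatorname{diag}(b,a)$ satisfies $\tilde\nu\Lambda'\tilde D=\nu D\Lambda$ and $\Lambda'J=J\Lambda$. Since $\tilde B\tilde z$ and $Bw$ are $O(\eta)$, by (3.4) and (4.3), we obtain
$$Y=(\nu D-\tilde\theta\tilde\nu J+\ell J)w+O(\eta)=\nu Pw+O(\eta).\tag{4.6}$$

**Step 3: a differential inequality.** Let $W=\langle w-z,Y\rangle-\frac\nu2\|w\|_P^2$, a locally Lipschitz function of $t$. By (4.5) and (4.6), almost everywhere,
$$\begin{aligned}\dot W&=\langle\dot w,Y-\nu Pw\rangle+\langle z-w,m^\sharp\rangle-\langle\dot z,Y\rangle\\&=\langle\zeta,m^\sharp\rangle+\langle\zeta^\sharp,m\rangle-\langle\zeta^\sharp,m^\sharp\rangle+O(r\eta+\eta^2).\end{aligned}$$
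In the sum of the first two terms, the contributions of $L$ cancel, leaving
$$b\langle x_f,p^\sharp+d^\sharp\rangle+a\langle x_f^\sharp,p+d\rangle+b\langle y,u_g^\sharp\rangle+a\langle y^\sharp,u_g\rangle.\tag{4.7}$$
Since $b\le1$ and $f,f^*\ge0$, the Fenchel–Young inequality gives $b\langle x_f,p^\sharp\rangle\le f(x_f)+f^*(p^\sharp)$. The three other pairings attached to $f$ and $g$ are bounded in the same way. In the two pairings with $d^\sharp$ and $d$, we replace $x_f$ by $x_h$ and $x_f^\sharp$ by $x_h^\sharp$, at a cost $O(r\eta)$, and we apply (3.1). Since $h(x_h)+h^*(d)=\langle x_h,d\rangle$, the sum (4.7) is at most $\delta+\delta^\sharp+Cr\eta$.

On the other hand, by (3.6),
$$\langle\zeta^\sharp,m^\sharp\rangle=ab\big(\langle x_f^\sharp,p^\sharp+d^\sharp\rangle+\langle y^\sharp,u_g^\sharp\rangle\big)\ge ab\,\delta^\sharp-C\eta^2 .$$
As $1-ab\le\chi$, we conclude that
$$\dot W\le\delta+\chi\delta^\sharp+C(r\eta+\eta^2).\tag{4.8}$$

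**Step 4: summation.** Let $E_i=\nu V(z^{(i)})+W(t_i)$. We integrate (4.8) over $[t_i,t_{i+1}]$, whose length is $\nu\rho^{(i)}$, and we add $\nu$ times (3.8). The gap $\delta$ of the orbit of $\mathcal A$ cancels exactly. By Young's inequality, the term $-cr^2$ absorbs the dependence on $r$. Thus
$$E_i\le E_0+C\int_0^{t_i}(\eta^2+\chi\delta^\sharp)\,dt.\tag{4.9}$$
At time $t_i$, we have the identity
$$E_i=\tfrac\nu2\|z-w\|_P^2+\nu\kappa\|Tz-z\|^2-\langle z-w,\,Y-\nu Pw\rangle.$$
By (3.5), (3.4) and (4.3),
$$\|z-w\|\le\|Tz-Tw\|+\|Tz-z\|+\|Tw-w\|\le C\big(\|z-w\|_P+\|Tz-z\|+\eta\big).$$
With (4.6), this gives $E_i\ge c\|z^{(i)}-w(t_i)\|^2-C\eta(t_i)^2$. Also, $E_0\le C\eta(0)^2$, because $z(0)=w(0)$. Finally, $w(t_i)=\Lambda\tilde z^{(j)}+O(\tilde r^{(j)})$. Inserting these bounds and (4.4) into (4.9) proves both claims. ∎

### 4.1 The case of equal stepsize ratios

Suppose that $\tau/\sigma=\tilde\tau/\tilde\sigma$ and that the relaxation parameters are constant. Set $q=\rho\nu/(\tilde\rho\tilde\nu)$. If we switch from $\tilde{\mathcal A}$ to $\mathcal A$ at iteration $j$, then (4.2) gives
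$$\sup_{i\ge0}\big\|z^{(i)}-\tilde z^{(j+\lfloor qi\rfloor)}\big\|^2\le C\sum_{k\ge j}(\tilde r^{(k)})^2 .$$
The right-hand side is negligible with respect to $\operatorname{dist}(\tilde z^{(j)})^2$ if, for instance, the distance is of order $j^{-\alpha}$ and the residual is $o(j^{-\alpha-1/2})$. In this regime, switching only changes the speed along the curve, by the factor $q$.

Thus, passing from $\tilde\rho=1$ to $\rho=1.9$ multiplies the speed by $1.9$. Likewise, the parallel Douglas–Rachford algorithm is $(\omega_1\omega_2)^{-1/2}\ge2$ times slower than the sequential one with stepsize $\tau/\sqrt{\omega_1\omega_2}$. This quantifies an expectation expressed in [9, Section 9].

Some such condition on the residuals is needed. Take $\mathcal X=\mathcal U=\mathbb R$, $f=h=0$, $g=\imath_{\{0\}}$ and $L=\varepsilon$. The proximal point algorithm with $\tau=\sigma=1$ multiplies $\|z\|^2$ by $1-\rho(2-\rho)\varepsilon^2/(1+\varepsilon^2)$ at each step, so overrelaxation slows it down.

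## 5 Strong Convergence and Convergence Rates

### 5.1 Strong convergence

**Theorem 5.1** (invariance of strong convergence). *Suppose that some admissible algorithm has, from every initial point, an orbit whose primal sequence converges strongly. Then the primal sequence of every orbit of every admissible algorithm converges strongly. The same statement holds for the dual sequences.*

*Proof.* Center the problem at any solution. Let $\mathcal A$ be the algorithm in the hypothesis, let $(\tilde z^{(j)})$ be an orbit of $\tilde{\mathcal A}$, and let $\varepsilon>0$. By (3.10), after dropping finitely many terms of this orbit, the right-hand side of (4.1) is at most $\varepsilon^2$ for every $j$.

Take an orbit of $\mathcal A$ from $\Lambda\tilde z^{(0)}$ such that $x^{(i)}$ converges strongly to some $x^\infty$. Every $\tilde t_j$ is within $C$ of some $t_i$, and the steps of $(\tilde z^{(j)})$ tend to zero. So (4.1) gives $\limsup_j\|a\tilde x^{(j)}-x^\infty\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, $(\tilde x^{(j)})$ is a Cauchy sequence. The dual case is identical. ∎

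Strong convergence does fail on some problems, for the proximal point algorithm [12] and for the Douglas–Rachford algorithm [5]. Bùi, Luo and Wang [6] recently obtained such an example for the latter with two normal cones. By Theorem 5.1, their feasibility problem is also a counterexample for every admissible algorithm that applies to it, with either order of the sets and all admissible parameters.

### 5.2 Convergence rates

We now show that a slow orbit of one algorithm produces a slow orbit of any other.

**Theorem 5.2** (transfer of slow orbits). *Let $\mathcal A$ and $\tilde{\mathcal A}$ be admissible. Let $(\tilde z^{(k)})$ be an orbit of $\tilde{\mathcal A}$, let $R=\operatorname{dist}(\tilde z^{(0)})$, and suppose that $\operatorname{dist}(\tilde z^{(k)})\ge R/2$ for all $k\le n$. Then there is a point within $CR$ of $\tilde z^{(0)}$ from which every orbit of $\mathcal A$ satisfies*
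$$\operatorname{dist}(z^{(i)})\ge cR\qquad\text{for all }i\le cn-C.$$

*Proof.* Let $\pi_k$ be the projection of $\tilde z^{(k)}$ onto $S$. Since $S$ is a product, it is also the projection in the metric $\tilde D$. Set
$$d_k=\|\tilde z^{(k)}-\pi_k\|_{\tilde D},\qquad U_k=\inf_{s\in S}\tilde V(\tilde z^{(k)}-s).$$
By Lemma 3.2, applied at each center $s$, the orbit stays within $CR$ of $\tilde z^{(0)}$, and
$$0\le U_k\le CR^2,\qquad U_k-U_{k+1}\ge c(\tilde r^{(k)})^2,\qquad\big|U_k-\tfrac12d_k^2\big|\le CR\,\tilde r^{(k)}.$$
For the last estimate, take $s=\pi_k$ in one direction. In the other, minimize $\frac12t^2-C\tilde r^{(k)}t$ over $t\ge d_k$ and use $\tilde r^{(k)}\le Cd_k\le CR$.

Let $\varepsilon\in(0,1)$ and $N=\lfloor n/\lceil\varepsilon^{-2}\rceil\rfloor$. The value of $\varepsilon$ will be a constant, so we may assume $N\ge1$. By the pigeonhole principle, there is $k_0\le n-N$ with $U_{k_0}-U_{k_0+N}\le C\varepsilon^2R^2$. On the block $k_0\le k<k_0+N$, we then have $\tilde r^{(k)}\le C\varepsilon R$.

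We center the problem at $\pi_{k_0}$. By (3.8) and (3.9), for $k_0\le k\le k_0+N$,
$$U_k\le\tilde V(\tilde z^{(k)})\le\tilde V(\tilde z^{(k_0)})\le U_{k_0}+C\varepsilon R^2\le U_k+C\varepsilon R^2.$$
This has two consequences. First, by (3.8), the sum of $(\tilde r^{(k)})^2+\tilde\delta^{(k)}$ over the block is at most $C\varepsilon R^2$. Second, since $0\in S$, every $k$ in the block satisfies
$$\|\pi_k\|_{\tilde D}^2\le\|\tilde z^{(k)}\|_{\tilde D}^2-d_k^2\le C\varepsilon R^2.$$

Start $\mathcal A$ at $\Lambda\tilde z^{(k_0)}$. By Theorem 4.1, for each $i\le cN-C$ there is $k$ in the block such that $z^{(i)}$ is within $C\sqrt\varepsilon R$ of $\Lambda\tilde z^{(k)}$, and hence of $\pi_k+\Lambda(\tilde z^{(k)}-\pi_k)$. Because $S$ is a product of convex sets, this last point projects onto $\pi_k$. Its distance to $S$ is therefore at least $\min(a,b)R/2$. It remains to choose $\varepsilon$ small enough. ∎

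**Corollary 5.3** (invariance of rates). *Let $\mathcal A$ and $\tilde{\mathcal A}$ be admissible.*

*(i) Let $K\ge1$ and $\lambda\in(0,1]$. Suppose that, from every initial point, $\mathcal A$ has an orbit with $\operatorname{dist}(z^{(i)})\le Ke^{-\lambda i}\operatorname{dist}(z^{(0)})$ for all $i$. Then every orbit of $\tilde{\mathcal A}$ satisfies*
$$\operatorname{dist}(\tilde z^{(i)})\le C\exp\Big(-\frac{c\lambda i}{1+\log K}\Big)\operatorname{dist}(\tilde z^{(0)}).$$

*(ii) Let $\alpha>0$. Suppose that, from every initial point, $\mathcal A$ has an orbit with $\operatorname{dist}(z^{(i)})\le K(i+1)^{-\alpha}$ for all $i$, where $K$ is uniform over bounded sets of initial points. Then the same holds, with another such $K$, for all orbits of $\tilde{\mathcal A}$.*

*Proof.* (i) Combined with the hypothesis, Theorem 5.2 shows that every orbit of $\tilde{\mathcal A}$ halves its distance to $S$ within $C(1+\log K)/\lambda$ iterations. We apply this repeatedly and use (3.10) between two halvings.

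(ii) If the initial point ranges over a bounded set, so do the orbit and the points provided by Theorem 5.2. A halving that starts at distance $R$ therefore takes at most $K'R^{-1/\alpha}$ iterations. Summing a geometric series, the distance drops below $\varepsilon$ within $K''\varepsilon^{-1/\alpha}$ iterations. By (3.10), it then stays below $C\varepsilon$. ∎

Three remarks are in order. First, the hypotheses allow the relaxation parameters of $\mathcal A$ to be chosen with full knowledge of the problem. So, no relaxation rule with values in $I$ improves the order of the rate. Second, taking $\mathcal A$ in case (g) shows that splitting costs only a constant factor in the number of iterations, in comparison with calls to the full resolvent.

Third, part (i) cannot be deduced from the constant in an error bound. In the example of Section 4.1, $\operatorname{dist}(z)$ is of order $r(z)/\varepsilon$ and $\lambda$ is of order $\varepsilon^2$. For the minimization of $\varepsilon x^2/2$, the error bound is the same but $\lambda$ is of order $\varepsilon$.

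## 6 The Role of the Metric and of Convexity

One might suspect that Theorem 5.1 merely reflects the equivalence of the metrics involved. We show that this is not so. For a convex function $\varphi$ on $\ell^2\times\ell^2$ and $\tau_1,\tau_2>0$, consider the preconditioned proximal point iteration
$$\operatorname{diag}(1/\tau_1,1/\tau_2)\,\big(x^{(i)}-x^{(i+1)}\big)\in\partial\varphi(x^{(i+1)}).\tag{6.1}$$

We start from a variant of Baillon's example [1], in which a unit mass passes from one coordinate to the next on longer and longer time scales. We then add a quadratic term that destroys the mass unless the two blocks move at the same speed.

Let $(e_k)_{k\ge1}$ be the canonical basis of $\ell^2$. Starting from $n_1=1$, define, for $\xi\in[0,\pi/2]$,
$$c_k(\xi)=\cos\xi\,e_k+\sin\xi\,e_{k+1},\qquad v_k(\xi)=\frac{e^{-k^2\xi}}{k^2n_k},\qquad\mu_k=v_k(\pi/2),\qquad n_{k+1}=\Big\lceil\frac{k+1}{\mu_k}\Big\rceil .$$
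Let $\psi$ be the support function of the bounded set
$$\Sigma=\{-v_k(\xi)c_k'(\xi):k\ge1,\ 0\le\xi\le\pi/2\}\cup\{-\mu_ke_k:k\ge1\}.$$
Since $-c_k'(\pi/2)=e_k$, we have $\psi(s)\ge\mu_k|s_k|$ for every $k$. For $x=(y,y')$, set
$$\varphi(y,y')=\psi(y+y')+\sum_{k\ge1}\frac{(y_k-y'_k)^2}{2n_k}.$$
This function is convex and continuous, and its only minimizer is $0$.

**Theorem 6.1** (dependence on the preconditioner). *The iteration (6.1) converges strongly from every initial point if and only if $\tau_1\ne\tau_2$.*

*Proof.* **Suppose that $\tau_1=\tau_2=\gamma/2$.** By symmetry, the set $\{y=y'\}$ is invariant. On it, $s=y+y'$ follows $s^{(i+1)}=s^{(i)}-\gamma q$, with $q\in\partial\psi(s^{(i+1)})$.

Let $w(t)$ run through the arcs $c_k$, $k\ge k_0$, with speed $\dot\xi=v_k(\xi)$. Then $\|w\|=1$ and $-\dot w\in\Sigma$. At the point $w=c_k(\xi_0)$, the elements of $\Sigma$ coming from arc $k$ contribute to $\psi(w)$ at most
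$$\sup_\xi v_k(\xi)\sin(\xi-\xi_0)\le v_k(\xi_0)/k^2.$$
Those coming from arc $k+1$ contribute at most $v_{k+1}(0)\le\mu_k/k^2$, and all others at most $0$. So, on arc $k$, both $\psi(w)$ and $\|\dot w\|^2$ are at most $\|\dot w\|/k^2$.

Take $s^{(0)}=w(0)$, and let $s(t)$ be the piecewise affine curve with $s(i\gamma)=s^{(i)}$. On each piece, $\dot s=-q$ and $s=s^{(i+1)}+\lambda q$ with $\lambda\in[0,\gamma]$. Since $\psi$ is a support function,
$$\langle s^{(i+1)},q\rangle=\psi(s^{(i+1)}),\qquad\langle w,q\rangle\le\psi(w),\qquad\langle s^{(i+1)},-\dot w\rangle\le\psi(s^{(i+1)}).$$
With $\langle w,\dot w\rangle=0$, this gives
$$\tfrac{d}{dt}\tfrac12\|s-w\|^2\le\psi(w)-\lambda\|q\|^2-\lambda\langle q,\dot w\rangle\le\psi(w)+\tfrac\gamma4\|\dot w\|^2.$$
Therefore $\|s-w\|^2\le\pi(1+\gamma/4)\sum_{k\ge k_0}k^{-2}\le1/4$ for $k_0$ large. Since $w$ visits every $e_k$ with $k\ge k_0$, the sequence $(s^{(i)})$ does not converge strongly.

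**Suppose that $\tau_1\ne\tau_2$.** Let $\|\cdot\|_*$ be the norm associated with the preconditioner. Along any orbit, $\varphi(x^{(i)})$ is nonincreasing and
$$\varphi(x^{(i+1)})\le\tfrac12\|x^{(i)}\|_*^2-\tfrac12\|x^{(i+1)}\|_*^2.$$
So $\sum_i\varphi(x^{(i)})<\infty$, $i\varphi(x^{(i)})\to0$, and $\|x^{(i)}\|_*$ is nonincreasing. It suffices to show that $x^{(n_k)}\to0$.

Write $s=y+y'$, $d=y-y'$ and $y^\pm=y/\tau_1\pm y'/\tau_2$. One iteration changes $y^+$ by $-2q$, with $q\in\overline{\operatorname{conv}}\,\Sigma$, and changes $y_j^-$ by $-2d_j^{(i+1)}/n_j$. At iteration $n_k$, the following three facts hold as $k\to\infty$.

1. We have $\sum_{j\le k}d_j^2\le2n_k\varphi\to0$ and $\sum_{j<k}s_j^2\le k\varphi^2/\mu_{k-1}^2\le(n_k\varphi)^2\to0$.
2. The numbers $A_j=\sum_i(d_j^{(i)})^2/n_j$ are summable. For $j\ge k$, the Cauchy–Schwarz inequality shows that $y_j^-$ has moved by at most $2\sqrt{A_j}$ since the start. Hence $\sum_{j\ge k}(y_j^-)^2\to0$.
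3. For every $q\in\overline{\operatorname{conv}}\,\Sigma$, the tail $(q_j)_{j>k}$ has norm at most $v_k(0)$. So $(y_j^+)_{j>k}$ has moved by at most $2/k^2$, and $\sum_{j>k}(y_j^+)^2\to0$.

The coordinates $j<k$ of $x^{(n_k)}$ are controlled by fact 1, and the coordinates $j>k$ by facts 2 and 3. Finally, $d_k\to0$ and $y_k^-\to0$, and these two linear forms determine $(y_k,y_k')$ because $\tau_1\ne\tau_2$. ∎

The same example shows that independence from the stepsize is specific to convex optimization. We use the link between the Douglas–Rachford algorithm and Spingarn's partial inverse [17, 11].

**Corollary 6.2** (Douglas–Rachford algorithm, monotone case). *There are maximally monotone operators $M_1$ and $M_2$ on $\ell^2\times\ell^2$, whose sum has a zero, such that the unrelaxed Douglas–Rachford algorithm with stepsize $\tau$ converges strongly from every initial point if and only if $\tau\ne1$.*

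*Proof.* Let $M_2$ be the normal cone of $\ell^2\times\{0\}$. Define $M_1$ by
$$(q,y')\in M_1(y,q')\iff(q,q')\in\partial\varphi(y,y').$$
It is a partial inverse of $\partial\varphi$, so it is maximally monotone, and $0\in M_10+M_20$.

The resolvent of $\tau M_1$ maps $(s,s')$ to $(y,q')$, where $y+\tau q=s$ and $y'+q'/\tau=s'/\tau$. The next Douglas–Rachford iterate is then $(y,\,s'-q')=(y,\tau y')$. So $(s,s'/\tau)$ follows (6.1) with $(\tau_1,\tau_2)=(\tau,1/\tau)$, and Theorem 6.1 applies. ∎

## 7 Conclusion

On a given convex problem, the algorithms of Section 2 shadow each other. The choice of the algorithm, the order of the updates, the relaxation parameters and the two stepsizes has no effect on strong convergence from all initial points, or on the order of the convergence rate. A block preconditioner, by contrast, can decide whether convergence is strong.

Tuning still matters for the constants. Ours are not optimized, and they deteriorate as the two stepsize ratios move apart or as $I$ approaches an end of the relaxation range. In practice, Theorem 4.1 suggests comparing algorithms at the same ratio $\tau/\sigma$ and, in the regime of Section 4.1, preferring the one that allows the largest value of $\rho\sqrt{\sigma\tau}$ per unit of computation.

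We have not treated relaxation sequences that tend to an end of their range, varying stepsizes, or the algorithms of [9, Sections 6, 7.1 and 8.1]. It would also be interesting to determine the best constant $c$ in Corollary 5.3.

## References

1. J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* 28 (1978).
2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. H. H. Bauschke and W. M. Moursi, On the order of the operators in the Douglas–Rachford algorithm, *Optim. Lett.* 10 (2016).
4. H. Brezis and I. Ekeland, Un principe variationnel associé à certaines équations paraboliques, *C. R. Acad. Sci. Paris* 282 (1976).
5. M. N. Bùi and P. L. Combettes, The Douglas–Rachford algorithm converges only weakly, *SIAM J. Control Optim.* 58 (2020).
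6. M. N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.
7. G. Carlier, Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport, *SIAM J. Optim.* 33 (2023).
8. P. Chen, J. Huang and X. Zhang, A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions, *Fixed Point Theory Appl.* (2016).
9. L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi, Proximal splitting algorithms for convex optimization: A tour of recent advances, with new twists, *SIAM Rev.* 65 (2023); arXiv:1912.00137.
10. A. Contreras and J. Peypouquet, Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations, *J. Optim. Theory Appl.* 182 (2019).
11. J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.* 55 (1992).
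12. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991).
13. D. R. Luke, M. Teboulle and N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, *Math. Program.* 180 (2020).
14. I. Miyadera and K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, *Nonlinear Anal.* 6 (1982).
15. D. O'Connor and L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting, *Math. Program.* 179 (2020).
16. G. B. Passty, Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, *Houston J. Math.* 7 (1981).
17. J. E. Spingarn, Partial inverse of a monotone operator, *Appl. Math. Optim.* 10 (1983).
18. M. Yan and W. Yin, Self equivalence of the alternating direction method of multipliers, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.
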